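# The Exact Optimal Rate of Linear Gossip with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average consensus with compressed communication, the primitive behind the best known algorithms for communication-efficient decentralized online learning. For a gossip matrix with spectral gap $\rho$ and an $\omega$-contractive compressor, Ascent-gossip (Yang et al., 2026b) reaches squared error $\epsilon$ in $O(\omega^{-1}\rho^{-1/2}\ln(1/\rho)\ln(1/\epsilon))$ rounds. We determine how far this rate can be improved. Let $\delta=\sqrt{1-\omega}$, and let $r$ be the positive root of
$$r^2=\frac{1-\sqrt\rho}{1+\sqrt\rho}\,(1-\delta)\,r+\delta .$$
For all fixed $\rho,\omega\in(0,1)$, we first prove that every linear gossip algorithm has worst-case squared error $\Omega(r^{2t}/t)$ after $t$ rounds, even with unlimited memory and time-varying coefficients. We then construct Echo-gossip, whose error is $O(r^{2t})$. Furthermore, adaptive span algorithms that know the network and send arbitrarily many messages per round can improve the exponent by at most a factor $1+\sqrt\rho$. Hence, as $\rho\to0$, compression slows gossip by exactly the factor $(1+\sqrt{1-\omega})^2/\omega$.

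## 1 Introduction

In average consensus, $n$ learners on an undirected graph hold vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and estimate their mean by exchanging messages with neighbors. The speed of this primitive governs the regret of current algorithms for decentralized online convex optimization (D-OCO). With exact communication, its optimal worst-case rate is classical. If the gossip matrix has spectral gap $\rho$, the Chebyshev recursion contracts the error by
$$r_0=\frac{1-\sqrt\rho}{1+\sqrt\rho}$$
per round, and no polynomial iteration has a better rate.

Less is known when every message passes through an $\omega$-contractive compressor. Choco-gossip (Koloskova et al., 2019) converges linearly but is not accelerated. Yang et al. (2026b) obtain acceleration with Ascent-gossip, which spends $O(\omega^{-1}\ln(1/\rho))$ rounds on each Chebyshev step, and deduce nearly optimal regret for D-OCO. The corresponding regret lower bounds (Yang et al., 2026a) use a compressor that erases messages, which delays each hop by $1/\omega$ rounds on average. These results leave a logarithmic gap, and they do not show whether erasure is the hardest form of compression. We therefore ask: *what replaces the Chebyshev rate $r_0$ under compressed communication?*

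**Table 1.** Rounds needed for relative squared error $\epsilon$, divided by $\ln(1/\epsilon)$, as $\epsilon\to0$.

| Source | Algorithms | Bound | Rounds |
|---|---|---|---|
| Koloskova et al. (2019) | Choco-gossip | upper | $O(\omega^{-1}\rho^{-2})$ |
| Zhang et al. (2021) | Choco-gossip | upper | $O(\omega^{-1}\rho^{-1})$ |
| Yang et al. (2026b) | Ascent-gossip | upper | $O(\omega^{-1}\rho^{-1/2}\ln(2/\rho))$ |
| **Theorem 1** | all linear algorithms | lower | $1/(2\ln(1/r))$ |
| **Theorem 2** | Echo-gossip | upper | $1/(2\ln(1/r))$ |
| **Theorem 3** | all span algorithms | lower | $1/(2(1+\sqrt\rho)\ln(1/r))$ |

For linear gossip algorithms, which include all the methods above, the answer is the positive root $r$ of
$$r^2=r_0(1-\delta)r+\delta,\qquad \delta=\sqrt{1-\omega}.\tag{1}$$
To prove the lower bound, we convert any convergence guarantee into an inequality between triangular matrices. A determinant measures how much of the compressor's accuracy is spent on tracking the inputs. The maximum principle then limits how fast the remaining accuracy can mix them. Echo-gossip attains the resulting rate with one compressed message per learner per round.

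Furthermore, we give a network and a deterministic linear compressor on which no span algorithm is much faster. Together, the bounds show that the price of compression as $\rho\to0$ is
$$\Lambda=\frac{1+\delta}{1-\delta}=\frac{(1+\sqrt{1-\omega})^2}{\omega},$$
which is up to four times the delay caused by erasures. As an application, Echo-gossip replaces the factor $\ln n\,\ln(1/\rho)$ in the regret bounds of Yang et al. (2026b) by $\ln(n/\rho)$.

## 2 Related Work

This section reviews earlier work on compressed gossip and the origins of our techniques.

### 2.1 Gossip with Compressed Communication

Without compression, one step of memory accelerates averaging (Liu and Morse, 2011), and more memory does not help in the worst case (Sarlette, 2014). Carli et al. (2010) and Koloskova et al. (2019) compress the difference between a state and its public estimate. Zhang et al. (2021) sharpen the analysis of the latter method. Toghani and Uribe (2021) add momentum under a restriction on the compression quality. Yang et al. (2026b) handle every $\omega$ through the repeated compression of Huang et al. (2022).

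Existing lower bounds for optimization and online learning with compression hold up to constant or logarithmic factors (Huang et al., 2022; He et al., 2023; Yang et al., 2026a). We know of no earlier exact minimax rate for gossip with contractive compressors.

### 2.2 Tight Analysis and Robust Control

Berg Thomsen et al. (2025, 2026) find tight rates for particular error-feedback methods, with one worker or with a server. The ratio $(1-\delta)/(1+\delta)$ appears in their optimal step size. It also appears in logarithmic quantization (Elia and Mitter, 2001), and Fu and Xie (2005) treat relative quantization error as an $H_\infty$ problem.

Our duality argument is in the spirit of performance estimation (Drori and Teboulle, 2014). Conformal maps and the maximum principle are standard tools for gain-margin problems (Khargonekar and Tannenbaum, 1985). Our upper bound uses an exponentially weighted frequency inequality, as in Lessard et al. (2016), and the available storage of Willems (1972). The approximation problem in Theorem 3 concerns incomplete polynomials on a disc, a topic studied by Pritsker and Varga (1998).

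## 3 Preliminaries

This section fixes the notation, the assumptions and the two classes of algorithms.

**Notation.** We stack the inputs as $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ and write $J=\mathbf 1\mathbf 1^\top/n$, so the target is $XJ$. Throughout, $\rho,\omega\in(0,1)$. Besides $r_0,r,\delta$ and $\Lambda$, we use
$$\sigma=\frac\delta r,\qquad r_*=\frac{r_0+\delta}{1+r_0\delta}.$$
The assumptions follow Yang et al. (2026b).

**Assumption 1 (Gossip matrix).** The matrix $P$ is symmetric, doubly stochastic and positive semidefinite. Its off-diagonal entries vanish outside the edges of the graph, and $\lambda_2(P)\le1-\rho$.

**Remark.** The eigenvalues of $W=I-P$ lie in $\{0\}\cup[\rho,1]$, and its kernel is spanned by $\mathbf 1$. All our hard instances have spectral gap exactly $\rho$.

**Assumption 2 (Compressor).** Conditionally on the past, each call satisfies $\mathbb E\|\mathcal C(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2$.

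We will rewrite this condition using the identity
$$\omega\big(\delta^2\|\mathbf v\|^2-\|\mathbf q-\mathbf v\|^2\big)=\delta^2\|\mathbf q\|^2-\|\mathbf q-\omega\mathbf v\|^2.\tag{2}$$

**Definition 1 (Linear gossip algorithm).** A $t$-round linear gossip algorithm is given by real coefficients $a_s,b_{sk},c_{sk}$, which may depend on $\rho,\omega$ and $t$. It computes
$$V_s=a_sX+\sum_{k<s}Q_k(b_{sk}I+c_{sk}W)\quad(0\le s\le t),\qquad Q_s=\mathcal C(V_s)\quad(0\le s<t),\tag{3}$$
with $\mathcal C$ applied to each column. Its output is $Y=V_t$.

**Definition 2 (Span algorithm).** Each learner knows the linear span of its input and of all compressed vectors it has produced or received. In each round, it may compress any finite number of vectors from this span and send the results to any neighbors. Its output, a column of $Y$, lies in its final span. All choices may be random and may depend on the entire instance.

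The worst-case error of an algorithm $\mathcal A$ is
$$\operatorname{err}(\mathcal A)=\sup\ \mathbb E\|Y-XJ\|_F^2\,/\,\|X\|_F^2,$$
where the supremum is over $n$, $d$, $X\ne0$, and all $P$ and $\mathcal C$ satisfying the assumptions.

**Remark.** Started from zero public estimates, Choco-gossip and Ascent-gossip are linear gossip algorithms for every choice of their parameters. The error $e_t$ of Yang et al. (2026b) dominates $\|Y-XJ\|_F^2$, and $e_0\le2\|X\|_F^2$. Our lower bounds therefore apply to their error measure too.

**Lemma 1.** The following statements hold.

1. $\sqrt\delta<r<1$, $\ \frac{1-r}{1+r}=\sqrt\rho\,\frac{1-\sigma}{1+\sigma}$, and $1-r^2\ge\omega\sqrt\rho/2$.
2. There is $\beta\in(0,\sqrt\rho]$ such that $\frac{r_0+z}{1+r_0z}\ge r(z/\sigma)^\beta$ for all $z\in(0,1]$.
3. $\ln(1/r)\le\ln(1/r_*)=2\operatorname{artanh}(\sqrt\rho/\Lambda)\le(1+\sqrt\rho)\ln(1/r)$.

## 4 Main Results

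We begin with the lower bound for linear gossip and the algorithm that attains it. We then turn to span algorithms and to D-OCO.

### 4.1 A Lower Bound for Linear Gossip

One could try to speed up Ascent-gossip by adding memory, varying its parameters over time, or overlapping the compressions of consecutive steps. The next theorem limits all such changes.

**Theorem 1.** For every $t\ge1$, every $t$-round linear gossip algorithm satisfies
$$\operatorname{err}(\mathcal A)\ \ge\ \frac{r_0^2}{32\,t}\,r^{2t}.$$
This remains true if only deterministic compressors are allowed.

**Remark.** The proof explains (1). In effect, round $s$ splits the compressor's accuracy as $\delta=\tau_s\sigma_s$. Tracking the inputs leaves an error of order $\prod_s\tau_s$, and mixing them leaves an error of order $\prod_s\frac{r_0+\sigma_s}{1+r_0\sigma_s}$. The best split is constant in time and makes the two rates equal. This gives $r=\frac{r_0+\delta/r}{1+r_0\delta/r}$, which is (1).

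### 4.2 Echo-gossip

Like Choco-gossip, our algorithm keeps a private state $X_s$ and a public estimate $\hat X_s$. It differs in three ways. First, it reinjects the compression residual, as in error feedback (Seide et al., 2014), but two rounds later and damped by $r^2$. Second, it extrapolates the public estimates before using them. Third, its consensus step size $1/(\omega\sqrt\rho)$ exceeds one.

> **Algorithm 1: Echo-gossip**
>
> 1. Set $X_0=E_{-1}=E_{-2}=X$ and $\hat X_0=\hat X_{-1}=0$.
> 2. For $s=0,\dots,t-1$, compute
> $$\begin{aligned}V_s&=r^2E_{s-2}+(1-r^2)\Big(X_s-\frac{\hat X_s-\delta^2\hat X_{s-1}}{\omega}\Big),\\ Q_s&=\mathcal C(V_s),\qquad E_s=V_s-Q_s,\qquad \hat X_{s+1}=\hat X_s+Q_s,\\ X_{s+1}&=X_s-\frac1{\omega\sqrt\rho}\big(\hat X_{s+1}-2\delta\hat X_s+\delta^2\hat X_{s-1}\big)W.\end{aligned}$$
> 3. Output $\hat X_t$.

In each round, learner $i$ broadcasts only column $i$ of $Q_s$. Echo-gossip is a linear gossip algorithm, and its parameters do not depend on $t$.

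**Theorem 2.** Under Assumptions 1 and 2, for every $t\ge0$, Algorithm 1 satisfies
$$\mathbb E\|\hat X_t-XJ\|_F^2\le\frac{4}{\rho(1-\omega)}\,r^{2t}\,\|X\|_F^2 .$$

**Remark.** By Theorems 1 and 2, the least number of rounds in which linear gossip guarantees error $\epsilon$ is
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{2\ln(1/r)}\qquad(\epsilon\to0).$$
For $\rho=0.01$ and $\omega=0.1$, this is about $104\ln(1/\epsilon)$. The guarantee stated for Ascent-gossip gives about $6700\ln(1/\epsilon)$.

**Remark.** As $\omega\to1$, the rate tends to $r_0$. As $\rho\to1$, it tends to $\sqrt\delta$, whereas repeated compression sends one vector over one link at rate $\delta$. Thus, even when mixing is almost perfect, linear gossip needs twice as many rounds at high accuracy as that transmission.

### 4.3 A Lower Bound for Span Algorithms

Span algorithms may use data-dependent coefficients, route along spanning trees, and run many streams in parallel. These abilities help little when $\rho$ is small.

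**Theorem 3.** For every $t\ge1$, there are a graph with a matrix $P$ satisfying Assumption 1, a deterministic linear compressor on $\mathbb R^{t+1}$ satisfying Assumption 2, and an input $X\neq0$ such that every $t$-round span algorithm has
$$\|Y-XJ\|_F^2\ \ge\ \frac{\omega\rho^2r_0^2}{4(t+1)^2}\,r_*^{2t}\,\|X\|_F^2 .$$

**Remark.** By Lemma 1(3), the exponent of Echo-gossip is within a factor $1+\sqrt\rho$ of that of any span algorithm. Letting first $\epsilon\to0$ and then $\rho\to0$, both classes have round complexity
$$\big(1+O(\sqrt\rho)\big)\,\frac{(1+\sqrt{1-\omega})^2}{4\,\omega\sqrt\rho}\,\ln\frac1\epsilon,$$
where the $O(\sqrt\rho)$ term is uniform in $\omega$. This is $\Lambda$ times the Chebyshev complexity. For example, a relative squared compression error of only $1\%$ already costs about $22\%$ more rounds.

### 4.4 Application to D-OCO

In D-OCO, learner $i$ plays $\mathbf w_i(t)\in\mathcal K$ and observes a local loss $f_{t,i}$. Its regret is
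$$R(T,i)=\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(\mathbf w_i(t))-\min_{\mathbf w\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(\mathbf w).$$
Assume that $n\ge2$ and that the closed convex set $\mathcal K$ contains $\mathbf 0$ and lies in the ball of radius $D$ about it. The losses have gradients bounded by $G$ and are $\alpha$-strongly convex, with $\alpha=0$ meaning convex.

We keep the blocked update of Yang et al. (2026b), and like them assume that the block length $L$ divides $T$. In block $b$, learner $i$ plays a fixed point $\mathbf w_i^b$ and forms $\mathbf d_i^b=\sum_t(\nabla f_{t,i}(\mathbf w_i^b)-\alpha\mathbf w_i^b)$. It starts from $\mathbf w_i^1=\mathbf w_i^2=\mathbf 0$, and for $b\ge2$ it sets
$$\mathbf w_i^{b+1}=\arg\min_{\mathbf w\in\mathcal K}\ \langle\mathbf z_i^b,\mathbf w\rangle+h_b\|\mathbf w\|^2,\qquad h_b=\begin{cases}G\sqrt{LT}/D,&\alpha=0,\\(b-1)L\alpha/2,&\alpha>0.\end{cases}$$

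We change only the computation of $\mathbf z_i^b$. Echo-gossip runs continuously from the zero state. At the start of block $b\ge2$, learner $i$ adds $\mathbf d_i^{b-1}$ to its columns of $X_s$, $E_{s-1}$ and $E_{s-2}$. At the end of the block, $\mathbf z_i^b$ is its public estimate. By decreasing $\omega$ if necessary, we may assume $\omega\le3/4$.

**Theorem 4.** With $L=\lceil2\omega^{-1}\rho^{-1/2}\ln(64n/\rho)\rceil$, every learner satisfies
$$\mathbb E[R(T,i)]=O\Big(\omega^{-1/2}\rho^{-1/4}n\sqrt{T\ln(n/\rho)}\Big)$$
for convex losses, and $\mathbb E[R(T,i)]=O(\omega^{-1}\rho^{-1/2}n\ln(n/\rho)\ln T)$ for strongly convex losses.

## 5 Conclusion and Future Work

The optimal worst-case rate of linear gossip with contractive compression is the root of (1), and Echo-gossip attains it. Its exponent is also optimal among span algorithms up to a factor $1+\sqrt\rho$.

The exact rate for span algorithms at fixed $\rho$ remains open; it lies in $[r_*,r]$. Our hard instances grow with $t$, so the bounds do not exclude faster methods for a fixed network or a particular compressor. They also do not cover encodings that leave the span. Finally, we do not prove that the logarithm in Theorem 4 is necessary.

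## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

We first show that every convergence guarantee has an algebraic certificate.

**Lemma 2.** Suppose a $t$-round linear gossip algorithm has worst-case error less than $\epsilon^2$ over deterministic compressors. Then there exist

- an integer $m\le t$ and a vector $\mathbf u\in\mathbb R^m$,
- real lower triangular $m\times m$ matrices $A$ and $B$, with unit and zero diagonal respectively, and
- a real linear form $y_\lambda(x,\mathbf q)=ax+(\mathbf b+\lambda\mathbf c)^\top\mathbf q$,

such that for all $\lambda\in\{0\}\cup[\rho,1]$, $x\in\mathbb C$ and $\mathbf q\in\mathbb C^m$,
$$|y_\lambda(x,\mathbf q)-1_{\{\lambda=0\}}x|^2+\delta^2\|\mathbf q\|^2\le\|(A+\lambda B)\mathbf q-x\mathbf u\|^2+\epsilon^2|x|^2.\tag{4}$$

It suffices to deduce $\epsilon^2\ge r_0^2r^{2t}/(32t)$ from (4). We may assume $0<\epsilon\le1/4$.

**Step 1: the cost of tracking.** Let $\nu^2=\|\mathbf u\|^2+\epsilon^2$. Taking $x=1$, $\mathbf q=\mathbf 0$ and $\lambda\in\{0,1\}$ in (4) gives
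$$\nu^2\ge\max\{(a-1)^2,a^2\}\ge1/4.$$
In particular, $m\ge1$. Let $R$ be the inverse of the lower Cholesky factor of $I+\mathbf u\mathbf u^\top/\epsilon^2$. Then $R$ is lower triangular and $R^\top R=I-\mathbf u\mathbf u^\top/\nu^2$. Its diagonal entries $\tau_s>0$ therefore satisfy
$$\prod_s\tau_s=\epsilon/\nu\le2\epsilon.\tag{5}$$

For any $\mathbf z\in\mathbb C^m$, the choice $x=\mathbf u^\top\mathbf z/\nu^2$ gives $\|\mathbf z-x\mathbf u\|^2+\epsilon^2|x|^2=\|R\mathbf z\|^2$. We make this choice in (4) with $\mathbf z=(A+\lambda B)\mathbf q$, and define
$$H_\lambda=R(A+\lambda B),\qquad \ell_\lambda(\mathbf q)=y_\lambda\big(\mathbf u^\top(A+\lambda B)\mathbf q/\nu^2,\ \mathbf q\big).$$
Both are affine in $\lambda$, and
$$|\ell_\lambda(\mathbf q)|^2+\delta^2\|\mathbf q\|^2\le\|H_\lambda\mathbf q\|^2\qquad(\rho\le\lambda\le1).\tag{6}$$
The matrix $H_\lambda$ is lower triangular with eigenvalues $\tau_s$. Applying (6) to its eigenvectors gives $\tau_s\ge\delta$.

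Next take $\lambda=0$ and $\mathbf q^0=A^{-1}\mathbf u$. The chosen $x$ equals $1-\epsilon^2/\nu^2\ge3/4$, and $\|R\mathbf u\|=\epsilon\|\mathbf u\|/\nu\le\epsilon$. Hence (4) yields
$$\|H_0\mathbf q^0\|\le\epsilon,\qquad\delta\|\mathbf q^0\|\le\epsilon,\qquad|\ell_0(\mathbf q^0)|\ge\tfrac34-\epsilon\ge\tfrac12.\tag{7}$$

**Step 2: the cost of mixing.** The function
$$\lambda(\eta)=\frac{1+\rho}2-\frac{1-\rho}4\Big(\eta+\frac1\eta\Big)$$
maps the unit circle onto $[\rho,1]$, and $\lambda(r_0)=0$. Set $\delta'=\delta e^{-1/t}$ and $\sigma_s=\delta'/\tau_s\in(0,1)$. The matrix
$$M(\eta)=\eta H_{\lambda(\eta)}+\delta'I$$
is polynomial in $\eta$, with determinant $\prod_s\tau_s(\eta+\sigma_s)$.

Let $\mathbf f=M(r_0)\mathbf q^0$, so that $\|\mathbf f\|\le2\epsilon$ by (7). Define
$$\mathbf q(\eta)=M(\eta)^{-1}\mathbf f,\qquad F(\eta)=\eta\,\ell_{\lambda(\eta)}(\mathbf q(\eta))\prod_s\frac{\eta+\sigma_s}{1+\sigma_s\eta}.$$
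The coefficients of $\eta\,\ell_{\lambda(\eta)}$ are polynomials in $\eta$. By Cramer's rule, $F$ has no pole in the closed unit disc.

On the unit circle, $\|H_{\lambda(\eta)}\mathbf q(\eta)\|\le\|\mathbf f\|+\delta'\|\mathbf q(\eta)\|$. Thus (6) gives
$$|F(\eta)|^2\le\max_{z\ge0}\big[(\|\mathbf f\|+\delta'z)^2-\delta^2z^2\big]=\frac{\|\mathbf f\|^2}{1-e^{-2/t}}\le2(t+2)\epsilon^2,$$
where we used $e^{-2/t}\le t/(t+2)$. Since $\mathbf q(r_0)=\mathbf q^0$, the maximum principle and (7) imply
$$\frac{r_0}2\prod_s\frac{r_0+\sigma_s}{1+r_0\sigma_s}\le\sqrt{2(t+2)}\;\epsilon.\tag{8}$$

**Step 3: combining the costs.** We have $\sigma_s/\sigma=re^{-1/t}/\tau_s$. Lemma 1(2), (5) and $m\le t$ give
$$\prod_s\frac{r_0+\sigma_s}{1+r_0\sigma_s}\ge r^m\Big(\frac{r^m}{2e\epsilon}\Big)^\beta.$$
Substituting into (8), we obtain
$$\Big(\frac{r^m}\epsilon\Big)^{1+\beta}\le\frac{\sqrt{8(t+2)}}{r_0}(2e)^\beta\le\Big(\frac{\sqrt{32t}}{r_0}\Big)^{1+\beta}.$$
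Since $r^m\ge r^t$, the theorem follows. ∎

### A.2 Proof of Theorem 2

The state of Algorithm 1 is $\xi_s=(X_s,\hat X_s,\hat X_{s-1},E_{s-1},E_{s-2})$, and its initial value is $\iota(X)=(X,0,0,X,X)$. Call a state *reachable* if it is obtained from states of the form $\iota(X)$ by finitely many sums and rounds, where a round may use an arbitrary matrix $Q_s$.

**Lemma 3.** There is a function $\mathcal V$ on reachable states such that

1. $\|\hat X_s-X_sJ\|_F^2\le\mathcal V(\xi_s)$;
2. $\mathcal V(\iota(X))\le4\|X\|_F^2/(\rho\delta^2)$;
3. $\mathbb E[\mathcal V(\xi_{s+1})\mid\xi_s]\le r^2\mathcal V(\xi_s)$ when $Q_s=\mathcal C(V_s)$;
4. $\mathcal V(\xi+\xi')\le2\mathcal V(\xi)+2\mathcal V(\xi')$.

Since $WJ=0$, we have $X_tJ=XJ$. Parts 1, 3 and 2, in this order, prove the theorem. ∎

### A.3 Proof of Theorem 3

We use the following family of networks.

**Lemma 4.** Let $k\ge1$, and let $\theta\in(0,r_0^2]$ be rational. There is a graph with layers $0,\dots,k$ whose sizes satisfy $n_j=\theta n_{j+1}$ and whose edges join only equal or consecutive layers. It supports a matrix satisfying Assumption 1 with spectral gap $\rho$.

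Let $S$ be the cyclic shift on $\mathbb R^{t+1}$, and let $\mathbf e$ be a standard basis vector. Set
$$\mathcal C(\mathbf v)=\mathbf v-\delta S\mathbf v,$$
which satisfies Assumption 2 with equality. Learners in layer $0$ have input $\mathbf e$, and all others have input $\mathbf 0$.

After $s$ rounds, a learner in layer $j$ knows only vectors $p(S)\mathbf e$, where the polynomial $p$ has degree at most $s$ and is divisible by $(1-\delta z)^j$. This follows by induction, because compression multiplies $p$ by $1-\delta z$ and a message advances by at most one layer.

Let $\Delta_k$ be the least Euclidean norm of the coefficients of $1-p$, over all $p$ of degree at most $t$ divisible by $(1-\delta z)^k$. Note that $\Delta_k=1$ for $k>t$. The vectors $\mathbf e,S\mathbf e,\dots,S^t\mathbf e$ are orthonormal, the mean input is $(n_0/n)\mathbf e$, and $n_k/n\ge1-\theta$. Counting only the error in layer $k$, we get
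$$\frac{\|Y-XJ\|_F^2}{\|X\|_F^2}\ge\frac{n_k(n_0/n)^2\Delta_k^2}{n_0}\ge(1-\theta)^2\theta^k\Delta_k^2.\tag{9}$$

It remains to choose $k$. The discrete Laguerre functions
$$\phi_j(z)=\frac{\sqrt\omega}{1-\delta z}\Big(\frac{z-\delta}{1-\delta z}\Big)^j,\qquad j\ge0,$$
form an orthonormal basis of the Hardy space of power series with square-summable coefficients. Expand $z^t=\sum_j\gamma_j\phi_j(z)$.

Reversing the $t+1$ coefficients of $1-p$ preserves their norm and gives $z^t-z^tp(1/z)$. The polynomial $z^tp(1/z)$ vanishes to order at least $k$ at $\delta$, so its first $k$ Laguerre coefficients are zero. Therefore $\Delta_k\ge|\gamma_{k-1}|$.

At $z=r_*$ we have $\phi_j(r_*)=(1+r_0\delta)r_0^j/\sqrt\omega$. Let $\Gamma=\max_{1\le k\le t+1}r_0^k\Delta_k$. Evaluating the expansion at $r_*$ gives
$$\frac{r_0\sqrt\omega}2\,r_*^t\le\sum_{k\ge1}r_0^k\Delta_k\le t\Gamma+\frac\Gamma{1-r_0}\le\frac{(t+1)\Gamma}{\sqrt\rho},$$
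because $1-r_0>\sqrt\rho$.

Choose $k$ attaining $\Gamma$. As $\theta\uparrow r_0^2$, the right side of (9) tends to $(1-r_0^2)^2\Gamma^2>\rho\Gamma^2$. For a suitable rational $\theta$, it is therefore at least
$$\rho\Gamma^2\ge\frac{\omega\rho^2r_0^2}{4(t+1)^2}\,r_*^{2t}.\qquad∎$$

### A.4 Proof of Theorem 4

Let $Z=L(G+\alpha D)$ and $\bar{\mathbf z}^b=\frac1n\sum_{k<b}\sum_j\mathbf d_j^k$. The regret proofs of Yang et al. (2026b, Appendices B.2 and B.3) use the gossip routine only through the bound
$$\mathbb E\|\mathbf z_i^b-\bar{\mathbf z}^b\|\le Z\quad\text{for all }i,b.\tag{10}$$
From (10) they derive expected regret at most $\frac92nDG\sqrt{LT}$ when $\alpha=0$, and $O(nLG(G+\alpha D)\alpha^{-1}\ln T)$ when $\alpha>0$. It thus suffices to prove (10).

Let $u_b$ be the expected value of $\mathcal V$ at the end of block $b$, so $u_1=0$. Block $b\ge2$ begins by adding $\iota([\mathbf d_1^{b-1},\dots,\mathbf d_n^{b-1}])$ to the state, where $\|\mathbf d_j^{b-1}\|\le Z$. Lemma 1(1) gives $r^{2L}\le\rho/(64n)$. Since $\delta^2\ge1/4$, Lemma 3 yields
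$$u_b\le r^{2L}\Big(2u_{b-1}+\frac{32nZ^2}\rho\Big)\le\frac{u_{b-1}+Z^2}2.$$
Hence $u_b\le Z^2$ for all $b$. During block $b$, every column of $X_sJ$ equals $\bar{\mathbf z}^b$. Lemma 3(1) and Jensen's inequality now give (10). ∎

## Appendix B. Proof of Supporting Lemmas

### B.1 Proof of Lemma 1

The polynomial $z^2-r_0(1-\delta)z-\delta$ is negative at $\sqrt\delta$ and positive at $1$, so $\sqrt\delta<r<1$. Let $\varphi(z)=\frac{r_0+z}{1+r_0z}$. Equation (1) is equivalent to $r=\varphi(\sigma)$, and $r_*=\varphi(\delta)$. Moreover,
$$\frac{1-\varphi(z)}{1+\varphi(z)}=\sqrt\rho\,\frac{1-z}{1+z}.$$
This proves the identities in parts 1 and 3. Equation (1) also gives $1-r^2=(1-\delta)(1-r_0r)\ge\frac\omega2\sqrt\rho$.

The function $\psi(x)=\ln\varphi(e^x)$ has derivative
$$\psi'(x)=\frac{1-r_0^2}{1+r_0^2+2r_0\cosh x}\in(0,\sqrt\rho\,].$$
This derivative increases on $x\le0$, so $\psi$ is convex there. The tangent line at $\ln\sigma$ gives part 2 with $\beta=\psi'(\ln\sigma)$. Taking $z=\delta$ in part 2 gives $r_*\ge r^{1+\beta}$, and $\delta<\sigma$ gives $r_*\le r$. This completes part 3. ∎

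### B.2 Proof of Lemma 2

**Removing redundant rounds.** Pad the coefficient list of each $V_s$ in (3) with zeros. Suppose that, for some $s<t$, this list is zero or equals that of an earlier $V_k$. A deterministic compressor then returns $Q_s=0$ or $Q_s=Q_k$, so we can delete the round and substitute. Repeating this leaves $m\le t$ rounds with nonzero, pairwise distinct lists, and the same output, now called $V_m$.

Choose $\epsilon_1<\epsilon$ such that the worst-case error is below $\epsilon_1^2$. For a triple $(\lambda,x,\mathbf q)$ with $\lambda\in\{0\}\cup[\rho,1)$, $x\in\mathbb R$ and $\mathbf q\in\mathbb R^m$, define
$$v_s=a_sx+\sum_{k<s}(b_{sk}+\lambda c_{sk})q_k,$$
$$\Phi_s=\delta^2v_s^2-(q_s-v_s)^2\quad(s<m),\qquad\Phi_m=(v_m-1_{\{\lambda=0\}}x)^2-\epsilon_1^2x^2.$$

**Building an instance.** We claim that no finite family of triples $(\lambda^j,x^j,\mathbf q^j)$ has $\sum_j\Phi_s^j>0$ for every $s\le m$. Suppose one does. Add three copies of $(\rho,0,\mathbf 0)$, and let $\mathcal I=\{j:\lambda^j>0\}$. Index the learners by $i\in\{\pm1\}^{\mathcal I}$, put $i_j=1$ for $j\notin\mathcal I$, and on the complete graph set
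$$P=\bigotimes_{j\in\mathcal I}\begin{pmatrix}1-\lambda^j/2&\lambda^j/2\\\lambda^j/2&1-\lambda^j/2\end{pmatrix}.$$
Its eigenvectors are $\chi_K(i)=\prod_{j\in K}i_j$ for $K\subseteq\mathcal I$, with eigenvalues $p_K=\prod_{j\in K}(1-\lambda^j)>0$. Thus Assumption 1 holds with gap $\rho$.

Give learner $i$ the input $\mathbf x_i=(i_jx^j)_j$, and prescribe the messages $\mathbf q_{i,s}=(i_jq_s^j)_j$. Formula (3) then gives $\mathbf v_{i,s}=(i_jv_s^j)_j$. Consequently,
$$\|\mathbf q_{i,s}-\mathbf v_{i,s}\|<\delta\|\mathbf v_{i,s}\|\quad(s<m),\qquad\|V_m-XJ\|_F^2>\epsilon_1^2\|X\|_F^2.\tag{11}$$

To realize these messages by one map $\mathcal C$, we make its inputs distinct. For each of the vectors $\mathbf x_i$ and $\mathbf q_{i,s}$, append a coordinate that equals $\vartheta$ in that vector and zero in the others. Recompute the $\mathbf v_{i,s}$ by (3). For small $\vartheta>0$, (11) still holds. If $\mathbf v_{i,s}=\mathbf v_{i',s'}$ with $s,s'<m$, the new coordinates give
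$$a_s\mathbf e_i=a_{s'}\mathbf e_{i'},\qquad(b_{sk}I+c_{sk}W)\mathbf e_i=(b_{s'k}I+c_{s'k}W)\mathbf e_{i'}\quad\text{for all }k,\tag{12}$$
where $\mathbf e_i$ is the $i$th standard basis vector of $\mathbb R^n$.

For $i\ne i'$, the vectors $\mathbf e_i,P\mathbf e_i,\mathbf e_{i'},P\mathbf e_{i'}$ are linearly independent. To see this, pair a relation with coefficients $g_1,\dots,g_4$ against $\chi_K$. This gives
$$(g_1\pm g_3)+(g_2\pm g_4)p_K=0,$$
where the sign is $\chi_K(i)\chi_K(i')$. Choose $j$ with $i_j\ne i'_j$. Since $|\mathcal I|\ge3$, some nonempty $K_0\not\ni j$ has sign $+$. The sets $\emptyset,K_0,\{j\},K_0\cup\{j\}$ supply two distinct values of $p_K$ for each sign, so all four coefficients vanish.

Since the coefficient lists are nonzero and distinct, (12) forces $i=i'$ and then $s=s'$. We may therefore set $\mathcal C(\mathbf v_{i,s})=\mathbf q_{i,s}$, and $\mathcal C(\mathbf v)=\mathbf v$ elsewhere. By (11), this compressor satisfies Assumption 2 and causes error above $\epsilon_1^2$. This contradiction proves the claim.

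**Duality.** The finite sums of vectors $(\Phi_0,\dots,\Phi_m)$ form a convex cone that misses the open positive orthant. By separation, there are $\mu_0,\dots,\mu_m\ge0$, not all zero, with $\sum_s\mu_s\Phi_s\le0$ for every triple. By continuity, this also holds at $\lambda=1$.

We next show that $\mu_m>0$. Choose $\lambda\in[\rho,1)$ for which none of the forms $v_0,\dots,v_{m-1}$ vanishes identically; each form excludes at most one value. Given $(x,q_0,\dots,q_{s-1})$ with $\Phi_0,\dots,\Phi_{s-1}>0$, perturb it slightly so that $v_s\ne0$, and set $q_s=v_s$. By induction, some triple has $\Phi_s>0$ for all $s<m$. This rules out $\mu_m=0$, and we normalize $\mu_m=1$.

The other weights can be made positive too. Each $v_s$ is a linear form in $x$ and the earlier differences $q_k-v_k$, with coefficients bounded over $\lambda\in[0,1]$. Hence, for some $C>0$,
$$\delta^2v_s^2\le C\Big(x^2+\sum_{k<s}(q_k-v_k)^2\Big)\qquad(s<m).$$
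Summing geometric series gives $\sum_{s<m}(C+1)^{-s-1}\Phi_s\le x^2$. Adding $\epsilon^2-\epsilon_1^2$ times this inequality, we obtain weights $\mu_s>0$ with
$$(v_m-1_{\{\lambda=0\}}x)^2+\sum_{s<m}\mu_s\Phi_s\le\epsilon^2x^2.$$

By (2), $\omega\Phi_s=\delta^2q_s^2-(q_s-\omega v_s)^2$. In the variables $\sqrt{\mu_s/\omega}\,q_s$, the last inequality is (4) for real arguments. Adding the inequalities for the real and imaginary parts gives the complex case. ∎

### B.3 Proof of Lemma 3

Write $Q_s=\omega V_s+N_s$, and view Algorithm 1 as a linear time-invariant system with input $N_s$. We first study deterministic inputs with finitely many nonzero terms, starting from $\iota(X)$.

**The transfer function.** Project one row of each matrix onto a unit eigenvector of $W$ with eigenvalue $\lambda$. Let $x$ be the projection of $X$. Let $\mathsf x,\mathsf v,\mathsf q,\mathsf n$ be the generating functions, in the variable $\zeta$, of the projections of $X_s,V_s,Q_s,N_s$ for $s\ge0$. The updates become
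$$(1-\zeta)\mathsf x=x-\frac{\lambda\zeta(1-\delta\zeta)^2}{\omega\sqrt\rho\,(1-\zeta)}\,\mathsf q,$$
$$(1-r^2\zeta^2)\mathsf v=r^2(1+\zeta)x-r^2\zeta^2\mathsf q+(1-r^2)\Big(\mathsf x-\frac{\zeta(1-\delta^2\zeta)}{\omega(1-\zeta)}\,\mathsf q\Big).$$
Substitute these into $\mathsf n=\mathsf q-\omega\mathsf v$, and use
$$(1-\delta^2r^2\zeta^2)(1-\zeta)+(1-r^2)\zeta(1-\delta^2\zeta)=(1-r^2\zeta)(1-\delta^2\zeta^2).$$
With $\kappa=(1-r^2)/\sqrt\rho$, we obtain
$$\mathsf q=\Theta_\lambda(\zeta)\Big(\mathsf n+\frac{\omega x}{1-\zeta}\Big),\qquad\Theta_\lambda(\zeta)=\frac{(1-r^2\zeta^2)(1-\zeta)^2}{(1-\delta\zeta)\,\Pi_\lambda(\zeta)},\tag{13}$$
where
$$\Pi_\lambda(\zeta)=(1-\zeta)(1-r^2\zeta)(1+\delta\zeta)+\kappa\lambda\zeta(1-\delta\zeta).$$

**Its size.** Put $w=r\zeta$, so that $\delta\zeta=\sigma w$. Then $\Pi_\lambda(\zeta)=\kappa\zeta(1-\delta\zeta)(\lambda-g(w))$, where
$$g(w)=\frac{(w-r)(1-rw)}{\kappa w}\cdot\frac{1+\sigma w}{1-\sigma w}.$$
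For $w=e^{\mathrm i\phi}$,
$$\operatorname{Im}g(w)=\frac{2\sigma\sin\phi\;|1-rw|^2}{\kappa\,|1-\sigma w|^2}.\tag{14}$$
Since $\lambda$ is real, the denominator of $\Theta_\lambda$ has modulus at least $2\sigma|\sin\phi|\,|1-rw|^2/r$. The numerator has modulus $2|\sin\phi|\,|1-rw|^2/r^2$. Hence
$$|\Theta_\lambda(\zeta)|\le\frac1{\sigma r}=\frac1\delta\qquad(|\zeta|=1/r).\tag{15}$$
In particular, any singularities at $w=\pm1$ are removable.

**Its poles.** Lemma 1(1) gives $g(1)=\rho$ and $g(-1)=1$. By (14), the curve $g(e^{\mathrm i\phi})$ runs from $\rho$ to $1$ in the upper half-plane and returns in the lower half-plane. Its winding number around each $\lambda\in(\rho,1)$ is therefore $-1$.

The only pole of $g$ in the unit disc is the simple pole at $0$. By the argument principle, $g$ omits $(\rho,1)$ in the open disc. By the open mapping theorem, it also omits $\rho$ and $1$. As $\Pi_\lambda(0)=1$, the polynomial $\Pi_\lambda$ has no zero in $|\zeta|<1/r$ when $\lambda\in[\rho,1]$.

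For $\lambda=0$,
$$\frac{\Theta_0(\zeta)}{1-\zeta}=\frac{1-r^2\zeta^2}{(1-\delta^2\zeta^2)(1-r^2\zeta)},$$
which has no pole in $|\zeta|\le1/r$ and equals $1/\omega$ at $\zeta=1$.

In all cases, $\mathsf q$ is analytic on $|\zeta|\le1/r$ and $\mathsf q(1)=1_{\{\lambda=0\}}x$. Therefore
$$\sum_{s\ge0}r^{-2s}\|Q_s\|_F^2<\infty,\qquad\hat X_0+\sum_{s\ge0}Q_s=X_0J.\tag{16}$$
By linearity, time invariance and the constancy of $X_sJ$, (16) holds from every reachable starting state.

**An energy inequality.** On $|\zeta|=1/r$, we have $\omega x/(1-\zeta)=-\omega x\sum_{k\ge1}\zeta^{-k}$. This function is orthogonal on that circle to the polynomial $\mathsf n$. Apply Parseval's identity to (13), use (15), and sum over rows and eigenvectors. Starting from $\iota(X)$, we get
$$\sum_{s\ge0}r^{-2s}\big(\delta^2\|Q_s\|_F^2-\|N_s\|_F^2\big)\le\frac{\omega^2r^2}{1-r^2}\|X\|_F^2.\tag{17}$$

**The Lyapunov function.** For a reachable starting state $\xi$ and a finitely supported input $N$, let $\mathcal E(\xi,N)$ denote the left side of (17). It is a quadratic form in $(\xi,N)$. Define
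$$\mathcal V(\xi)=\frac{\sup_N\mathcal E(\xi,N)}{\delta^2(1-r^2)}.$$

For part 1, take $N=0$. By (16) and the Cauchy–Schwarz inequality,
$$\|\hat X_0-X_0J\|_F^2\le\frac1{1-r^2}\sum_{s\ge0}r^{-2s}\|Q_s\|_F^2\le\mathcal V(\xi).$$

Part 2 follows from (17) and $1-r^2\ge\omega\sqrt\rho/2$.

For part 3, fix the first input and take the supremum over the later ones. This gives
$$\mathcal V(\xi_s)\ge\frac{\delta^2\|Q_s\|_F^2-\|N_s\|_F^2}{\delta^2(1-r^2)}+r^{-2}\mathcal V(\xi_{s+1}).$$
When $Q_s=\mathcal C(V_s)$, the first term on the right has nonnegative conditional expectation, by (2) and Assumption 2.

For part 4, the parallelogram law gives
$$\mathcal E(\xi+\xi',N)+\mathcal E(\xi-\xi',0)=2\mathcal E(\xi,N/2)+2\mathcal E(\xi',N/2).$$
Since $\mathcal E(\xi-\xi',0)\ge0$, taking the supremum over $N$ proves the claim. Together with part 2, the last two displays also show that $\mathcal V$ is finite on every reachable state. ∎
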